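# FOUR-POINT AVERAGES GIVE A SHORT PROOF OF DISTRIBUTION-FREE GUARANTEES FOR POPULATION SIMILARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Similarity scores between neural representations are computed on finite samples, so a gap between two scores may be due to chance. Anonymous (2026) bounds the p-value of such a gap through distribution-free tail bounds, which are shown to exist for the Triplet and Quadruplet Similarity Indices (TSI, QSI) and for Centered Kernel Alignment with an RBF kernel (CKA-RBF), and not to exist for Mutual Nearest Neighbors (MutualNN). We give a short, self-contained proof of this entire result. The three positive cases follow from one classical lemma on averages over tuples, which we prove in full. No concentration theorem for kernel alignment or for the Hilbert–Schmidt Independence Criterion (HSIC) is imported. The negative case reduces to sorting real numbers, and the p-value bounds follow from one inclusion of events. The argument also weakens the hypothesis on CKA-RBF and improves the exponent of its bound by a factor of $324$.

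## 1 INTRODUCTION

Similarity metrics are a standard way of asking whether two networks organize their inputs alike (Kornblith et al., 2019; Huh et al., 2024). An observed score depends on the sample, and the order of two scores can change when the sample is redrawn. Anonymous (2026), hereafter *the source paper*, therefore compares the large-sample limits of the scores, called population similarities.

Its main theorem bounds the p-value of this comparison (Theorem 2 there). Applying the theorem to a metric requires a population limit (Theorem 1 and Corollary 1 there) and tail bounds around that limit (Corollary 2 there). Almost all of the work lies in the tail bounds, so we reprove all four statements and assume none of them. Our contributions are:

1. **One Concentration Lemma for Three Metrics:** We write CKA-RBF as the cosine between two functions of four sample points. A one-line identity then bounds its error by the errors of three plain averages. Existence, consistency and both tail bounds follow together, from the lemma that also handles TSI and QSI.
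2. **A Counterexample by Sorting:** Under the distance $d(s,s')=s+s'$, the nearest neighbors of a point are the smallest other points. Taking reciprocals on part of the unit interval rules out both tail bounds for MutualNN, without computing any finite-sample expectation.
3. **Weaker Hypotheses:** We need a lower bound on self-HSIC only in the population, and the p-value bounds need no monotonicity or decay of the tails.

## 2 RELATED WORK

**Concentration of Similarity Metrics.** The TSI and QSI bounds are due to Soares et al. (2026), who apply the U-statistic inequality of Hoeffding (1963). We keep that argument. The closest result for CKA is that of Cortes et al. (2012, Section 4.1), on which the source paper relies. Its proof combines a perturbation estimate for centered Gram matrices, McDiarmid's inequality, a bias estimate and an estimate for the quotient. A second known route splits the numerator and each normalizer into three sums and controls the sums separately. Li et al. (2012) do this for distance correlation, and Naylor et al. (2025) for normalized HSIC. For HSIC itself, Gretton et al. (2005) and Song et al. (2007) already use Hoeffding's inequality, the latter with a single kernel of degree four. More recently, Xiong et al. (2026) bound the variance of an unnormalized counterpart of CKA.

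**Ideas We Borrow.** Lemma 1 and its proof are Hoeffding's, and the removal of repeated indices is standard. Lemma 2 is the empirical kernel version of a known product formula for distance covariance (Bergsma & Dassios, 2014, Section 3.4). The idea of rare points that take over every neighborhood comes from the source paper, as does the splitting of the observed gap between two tails. What we add is the short route from these tools to the CKA bound, and a simpler construction for MutualNN.

## 3 NOTATION AND BACKGROUND

Let $z_i=(x_i,y_i)$, $1\le i\le N$, be independent draws from a law $\mathcal D$ on $\mathcal X\times\mathcal Y$. The two spaces carry jointly measurable distances $d_X,d_Y$. A similarity metric assigns to the sample $(X,Y)$ a score $S_N\in[0,1]$.

For a bounded measurable function $h$ of $r\le N$ sample points, not necessarily symmetric, we use three averages:

- $U(h)$ is its average over ordered $r$-tuples of distinct indices.
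- $V(h)$ is its average over all $N^r$ tuples of indices.
- $\mathbb Eh$ is its mean at $r$ independent draws from $\mathcal D$.

**Definition 1 (TSI and QSI; Soares et al., 2026).** TSI is $U(h)$ with $r=3$, where $h$ is the indicator that $d_X(x_1,x_2)-d_X(x_1,x_3)$ and $d_Y(y_1,y_2)-d_Y(y_1,y_3)$ have the same sign. QSI is the same with $r=4$ and the index pair $(3,4)$ in place of $(1,3)$.

**Definition 2 (CKA-RBF; Kornblith et al., 2019).** Fix $\sigma_X,\sigma_Y>0$. Let $K_X$ be the Gram matrix of $k_X(x,x')=\exp(-d_X(x,x')^2/2\sigma_X^2)$, and likewise $K_Y$. With $H=I-\mathbf 1\mathbf 1^\top/N$, put

$$\mathrm{HSIC}(X,Y)=\frac{\operatorname{tr}(K_XHK_YH)}{(N-1)^2},\qquad \text{CKA-RBF}=\frac{\mathrm{HSIC}(X,Y)}{\sqrt{\mathrm{HSIC}(X,X)\,\mathrm{HSIC}(Y,Y)}}.$$

We set the score to $0$ if the denominator vanishes.

**Definition 3 (MutualNN; Huh et al., 2024).** For each $i$, take the $k$ indices $j\ne i$ with smallest $d_X(x_i,x_j)$, and the $k$ with smallest $d_Y(y_i,y_j)$. The score $\mathrm{MutualNN}_k$ is the size of the intersection of these sets, divided by $k$ and averaged over $i$.

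**Assumption 1.** The sample size is at least $3$, $4$, $2$ and $k+1$ for TSI, QSI, CKA-RBF and $\mathrm{MutualNN}_k$, respectively. For MutualNN, the distances from a sample point to the others are almost surely distinct. For CKA-RBF, the Gram matrices are positive semi-definite and, for a fixed $m>0$,

$$\lim_{N\to\infty}\mathbb E\,\mathrm{HSIC}(X,X)\ge m,\qquad \lim_{N\to\infty}\mathbb E\,\mathrm{HSIC}(Y,Y)\ge m.$$

These limits always exist (Lemma 2). Appendix A checks that the source paper's assumptions imply ours.

## 4 COMPARING POPULATION SIMILARITIES

### 4.1 Definitions and Existence

**Definition 4 (Population Similarity and Consistency).** The *population similarity* is $S^*=\lim_N\mathbb ES_N$. A metric is *consistent* if $S_N\to S^*$ in probability whenever $S^*$ exists.

**Theorem 1 (Existence).** *If $S_N\in[0,1]$ converges in probability to a constant $c$, then $S^*$ exists and equals $c\in[0,1]$. The limit $S^*$ also exists whenever $\mathbb ES_N$ is eventually non-increasing.*

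The proof is in Appendix E.1. The second sentence covers the source paper's existence criterion for MutualNN. For the other three metrics, convergence in probability will come from the tail estimate itself.

### 4.2 Convergence of Empirical Scores

**Definition 5 (Distribution-Free Tail Bounds).** Functions $u_R,u_L$ with values in $[0,1]$ are *distribution-free right-* and *left-tail bounds* if, for all $\varepsilon>0$ and all admissible laws, distances and sample sizes for which $S^*$ exists,

$$\mathbb P(S_N-S^*\ge\varepsilon)\le u_R(\varepsilon,N),\qquad \mathbb P(S^*-S_N\ge\varepsilon)\le u_L(\varepsilon,N).$$

We call a bound *non-trivial* when it is non-increasing in $\varepsilon$ and $N$ and tends to $0$ as $N\to\infty$ for each $\varepsilon$.

**Theorem 2 (Tail Bounds).** *Under Assumption 1, TSI, QSI and CKA-RBF have population similarities, are consistent, and admit the non-trivial bounds $u_R=u_L=u$, where*

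$$\begin{aligned}
\text{TSI:}\quad&u(\varepsilon,N)=\exp(-2\lfloor N/3\rfloor\varepsilon^2),\\
\text{QSI:}\quad&u(\varepsilon,N)=\exp(-2\lfloor N/4\rfloor\varepsilon^2),\\
\text{CKA-RBF:}\quad&u(\varepsilon,N)=\min\{1,\,6\exp(-m^2N\varepsilon^2/64)\}.
\end{aligned}$$

*For $\mathrm{MutualNN}_k$, every distribution-free bound on either tail equals $1$ whenever $0<\varepsilon\le1$ and $N\ge2k+1$. In particular, none is non-trivial.*

The proof is in Appendix E.2. The source paper has $64\cdot18^2$ in place of $64$, so its CKA-RBF bound follows from ours. The table shows where the proof has become shorter.

| Step | Source paper | This paper |
|---|---|---|
| CKA concentration | Theorem of Cortes et al. (2012), cited | Lemmas 1 and 2 and inequality (3), all proved here |
| CKA consistency | Theorem of Gretton et al. (2005), joint convergence, continuous mapping, a lemma on lower bounds | Read off the tail estimate |
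| Matching the two population formulas for CKA | Expansion into sixteen terms | Not needed |
| MutualNN | Two pairs of piecewise metrics on a square, exact score formulas, limits of binomial sums | One metric on a half-line, two events |

### 4.3 Significance of an Observed Gap

**Definition 6 (One-Sided Comparison Test).** Let $A$ and $B$ be scores of one metric on samples of sizes $N$ and $N'$, with possibly different laws and distances. Let $A^*,B^*$ be their population similarities, and fix $t\ge0$. We test $H_0:A^*\le B^*+t$ using the statistic $T=A-B$.

**Theorem 3 (P-value Bounds).** *Suppose the metric has distribution-free tail bounds $u_R,u_L$, and let $\Delta>t$. Under $H_0$, whatever the dependence between the two samples,*

$$\mathbb P(T\ge\Delta)\le\inf_{0<\lambda<\Delta-t}\big[u_R(\lambda,N)+u_L(\Delta-t-\lambda,N')\big].$$

*For independent samples,*

$$\mathbb P(T\ge\Delta)\le\inf_{0<\lambda<\Delta-t}\Big[1-\big(1-u_R(\lambda,N)\big)\big(1-u_L(\Delta-t-\lambda,N')\big)\Big].$$

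The proof is in Appendix E.3. Expanding the product gives the source paper's form of the second bound. By Theorem 2, both bounds apply to TSI, QSI and CKA-RBF.

## 5 CONCLUSION

The guarantees for comparing population similarities need only one concentration lemma. TSI and QSI are averages over tuples, and CKA-RBF is a cosine formed from three such averages. MutualNN behaves differently because $k+1$ rare points can determine every neighborhood, however large the sample.

## APPENDIX

Appendix A compares assumptions, Appendix B gives an optional refinement, and Appendix C lists limitations. Appendices D and E contain the complete proofs of Theorems 1–3.

## A REMARKS ON THE ASSUMPTIONS

Our assumptions differ from the source paper's only for CKA-RBF.

**Why Is the Score in $[0,1]$?** The source paper assumes that each matrix $M$ of squared distances satisfies $c^\top Mc\le0$ whenever $c^\top\mathbf 1=0$. By Schoenberg (1938), the matrix $(e^{-\gamma M_{ij}})$ is then positive semi-definite for every $\gamma>0$, which is our condition. The score is the Frobenius cosine of $HK_XH$ and $HK_YH$. Both are positive semi-definite, so the score lies in $[0,1]$.

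**Why Bound Self-HSIC Only in the Limit?** The source paper requires both empirical self-HSIC values to be at least $m$ almost surely, for every $N$. Taking expectations and limits gives our condition.

The weakening matters because the almost-sure condition fails for every law on a separable metric space, including $\mathbb R^d$. For each $\delta>0$, some ball of radius $\delta$ has positive mass, so it contains the whole sample with positive probability. For fixed $N$ and small $\delta$, the matrix $K_X$ is then close to $\mathbf 1\mathbf 1^\top$, and $\mathrm{HSIC}(X,X)<m$ because $H\mathbf 1=0$.

## B AN ADDITIONAL TAIL BOUND FOR CKA

Changing one estimate in Appendix E.2.2 improves $m^2$ to $m$. Theorems 1–3 do not depend on this.

**Corollary 1.** *Under Assumption 1, CKA-RBF satisfies $\mathbb P(|S_N-S^*|\ge\varepsilon)\le6\exp(-mN\varepsilon^2/128)$.*

*Proof.* Each of the three functions $h$ in (3) satisfies $|h|\le1/m$ and $\mathbb Eh^2\le1/m$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the function $\psi$ of Lemma 1 satisfies $\psi(\lambda)\le\lambda^2/m$ for $|\lambda|\le m$. Taking $\lambda=ms/2$ in (1) gives

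$$\mathbb P(|U(h)-\mathbb Eh|\ge s)\le2\exp(-\lfloor N/4\rfloor ms^2/4),\qquad 0<s\le2.$$

We may assume $\varepsilon\le1$ and $mN\varepsilon^2\ge192$, as the claim is otherwise trivial. Then $\lfloor N/4\rfloor\ge2N/9$ and $|V(h)-U(h)|\le12/(mN)\le\varepsilon/16$. Apply (3) and a union bound with $s=7\varepsilon/16$, noting that $\frac29\cdot\frac14\cdot\frac{49}{256}>\frac1{128}$. □

The source paper's appendix also treats positive semi-definite kernels with $|k_X|\le c_x$ and $|k_Y|\le c_y$. There the functions of Lemma 2 satisfy $|a|\le2c_x$ and $|b|\le2c_y$, so the same proof applies with $m$ replaced by $\mu=m/(4\max(c_x,c_y)^2)$. Since $m\le4\min(c_x,c_y)^2$, we have $m^2/(16c_x^2c_y^2)\le\mu\le1$. This recovers that version too, with $2048$ in place of $64\cdot18^2$.

## C LIMITATIONS

The substantial simplifications concern CKA and MutualNN. The proofs of Theorem 1 and of the TSI and QSI bounds are the standard ones. The proof of Theorem 3 is the source paper's union bound with the monotonicity steps removed. The CKA constants remain too large for samples of a few thousand points. Our MutualNN counterexample, like the source paper's, uses a non-separable metric.

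## D PRELIMINARIES

**Lemma 1 (Averages over Tuples; Hoeffding, 1963).** *Let $h$ be a function of $r\le N$ points with values in an interval of length $R>0$. For $s>0$ and either sign,*

$$\mathbb P\big(\pm(U(h)-\mathbb Eh)\ge s\big)\le\exp(-2\lfloor N/r\rfloor s^2/R^2).$$

*If $r=4$, then also $|V(h)-U(h)|\le6R/N$.*

*Proof.* Put $n=\lfloor N/r\rfloor$ and $\psi(\lambda)=\log\mathbb Ee^{\lambda(h-\mathbb Eh)}$. For an ordering $\pi$ of the indices, cut its first $nr$ entries into $n$ consecutive blocks of length $r$, and let $W_\pi$ be the average of $h$ over these blocks. Each $W_\pi$ averages $n$ independent copies of $h$. By symmetry, the average of $W_\pi$ over all $\pi$ is $U(h)$. Convexity therefore gives $\mathbb Ee^{\lambda n(U(h)-\mathbb Eh)}\le e^{n\psi(\lambda)}$ for real $\lambda$, and Markov's inequality gives

$$\mathbb P\big(\pm(U(h)-\mathbb Eh)\ge s\big)\le e^{-n(\lambda s-\psi(\pm\lambda))},\qquad\lambda>0.\tag{1}$$

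We have $\psi(0)=\psi'(0)=0$. Also, $\psi''(\lambda)$ is the variance of $h$ under the law reweighted by $e^{\lambda h}$, so it is at most $R^2/4$. Hence $\psi(\pm\lambda)\le\lambda^2R^2/8$, and $\lambda=4s/R^2$ proves the first claim.

For the second, at most a fraction $\binom42/N$ of all quadruples repeat an index. On these, $h$ differs from $U(h)$ by at most $R$, and on the rest its average is $U(h)$. □

**Lemma 2 (HSIC as a Four-Point Average).** *Define*

$$a(z_1,z_2,z_3,z_4)=\tfrac12\big[k_X(x_1,x_3)-k_X(x_1,x_4)-k_X(x_2,x_3)+k_X(x_2,x_4)\big]\in[-1,1],$$

*and define $b$ in the same way from $k_Y$. Then*

$$\mathrm{HSIC}(X,Y)=\frac{N^2}{(N-1)^2}\,V(ab),\qquad \lim_{N\to\infty}\mathbb E\,\mathrm{HSIC}(X,Y)=\mathbb E[ab].$$

*The same holds for $(X,X)$ with $a^2$ and for $(Y,Y)$ with $b^2$.*

*Proof.* Let $v_{ij}=e_i-e_j$, where $e_1,\dots,e_N$ is the standard basis. Then $H=\frac1{2N}\sum_{i,j}v_{ij}v_{ij}^\top$ and $v_{ij}^\top K_Xv_{pq}=2a(z_i,z_j,z_p,z_q)$. Substituting for both copies of $H$,

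$$\operatorname{tr}(K_XHK_YH)=\frac1{4N^2}\sum_{i,j,p,q}(v_{ij}^\top K_Xv_{pq})(v_{ij}^\top K_Yv_{pq})=N^2V(ab).$$

The limit follows from $\mathbb EU(ab)=\mathbb E[ab]$ and $|V(ab)-U(ab)|\le12/N$. □

## E PROOFS

### E.1 Existence (Theorem 1)

A limit in probability of $[0,1]$-valued variables lies in $[0,1]$. Hence, for every $\varepsilon>0$,

$$|\mathbb ES_N-c|\le\varepsilon+\mathbb P(|S_N-c|\ge\varepsilon).$$

Let $N\to\infty$ and then $\varepsilon\to0$. The second claim holds because a bounded, eventually monotone sequence converges. □

### E.2 Tail Bounds (Theorem 2)

#### E.2.1 TSI and QSI

Here $S_N=U(h)$ for an indicator $h$. Thus $\mathbb ES_N=\mathbb Eh$ for every $N$, and $S^*=\mathbb Eh$. Lemma 1 with $R=1$ and $r=3$ or $4$ gives the bounds, and hence consistency. □

#### E.2.2 CKA-RBF

By Lemma 2 and Assumption 1, $\mathbb Ea^2$ and $\mathbb Eb^2$ lie in $[m,1]$, and

$$V(ab)=S_N\sqrt{V(a^2)V(b^2)}.\tag{2}$$

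If the square root vanishes, both sides are zero. Identity (2) survives multiplying $a$ and $b$ by positive constants, so rescale them to have $\mathbb Ea^2=\mathbb Eb^2=1$. The functions $a^2,b^2,ab$ now take values in $[-1/m,1/m]$.

Put $\rho=\mathbb E[ab]$. By (2),

$$S_N-\rho=S_N\Big(1-\sqrt{V(a^2)V(b^2)}\Big)+\big(V(ab)-\rho\big).$$

Since $0\le S_N\le1$, and the geometric mean of two nonnegative numbers lies between them,

$$|S_N-\rho|\le2\max_{h\in\{a^2,\,b^2,\,ab\}}|V(h)-\mathbb Eh|.\tag{3}$$

This holds for every sample, so small empirical denominators need no separate treatment.

Let $0<\varepsilon\le1$. We may assume $m^2N\varepsilon^2\ge96$, since otherwise $6\exp(-m^2N\varepsilon^2/64)>6e^{-3/2}>1$. As $m\varepsilon\le1$, this gives $N\ge mN\varepsilon\ge96$. Hence $\lfloor N/4\rfloor\ge(N-3)/4\ge2N/9$, and Lemma 1 with $R=2/m$ gives $|V(h)-U(h)|\le12/(mN)\le\varepsilon/8$.

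By (3), the event $|S_N-\rho|\ge\varepsilon$ therefore forces $|U(h)-\mathbb Eh|\ge3\varepsilon/8$ for one of the three functions. Summing Lemma 1 over three functions and two signs,

$$\mathbb P(|S_N-\rho|\ge\varepsilon)\le6\exp\Big(-2\cdot\frac{2N}9\Big(\frac{3m\varepsilon}{16}\Big)^2\Big)=6\exp\Big(-\frac{m^2N\varepsilon^2}{64}\Big).$$

Thus $S_N\to\rho$ in probability, and Theorem 1 gives $S^*=\rho\in[0,1]$. For $\varepsilon>1$ the deviation event is empty. □

#### E.2.3 MutualNN

Let both spaces be $(0,\infty)$, with $d(s,s)=0$ and $d(s,s')=s+s'$ for $s\ne s'$. This is a metric, since a detour through a third point $w$ adds $2w$. In a sample of distinct numbers, the distances from any one point have no ties, and *its $k$ nearest neighbors are the $k$ smallest other points*.

Fix $\beta\in(0,1)$ and draw $x$ uniformly from $(0,1)$. Call the point *rare* if $x<\beta$ and *common* otherwise. Consider two laws for $(x,y)$:

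$$\mathcal D_R:\ y=\begin{cases}1/x&x\text{ rare},\\ x&x\text{ common},\end{cases}\qquad\qquad\mathcal D_L:\ y=\begin{cases}x&x\text{ rare},\\ 1/x&x\text{ common}.\end{cases}$$

Both maps are injective, so Assumption 1 holds. For $N\ge2k+1$ we evaluate the score on two events.

**No point is rare.** This has probability $(1-\beta)^N$.

- Under $\mathcal D_R$ we have $Y=X$, so $S_N=1$.
- Under $\mathcal D_L$ the order is reversed. Among the $N-1\ge2k$ other points, the $k$ smallest and the $k$ largest are disjoint, so $S_N=0$.

**There are at least $k+1$ points of each kind.** For fixed $\beta$, this has probability tending to $1$.

- Under $\mathcal D_R$, all neighbors in $X$ are rare and all neighbors in $Y$ are common, so $S_N=0$.
- Under $\mathcal D_L$, the neighbors in both spaces are the $k$ smallest other rare points, so $S_N=1$.

By the second event and Theorem 1, $S^*=0$ under $\mathcal D_R$ and $S^*=1$ under $\mathcal D_L$. On the first event, $S_N-S^*$ therefore equals $1$ and $-1$, respectively. So for $0<\varepsilon\le1$, any distribution-free bound $u$ on either tail satisfies $u(\varepsilon,N)\ge(1-\beta)^N$. Letting $\beta\to0$ with $N$ fixed gives $u(\varepsilon,N)=1$. □

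### E.3 P-value Bounds (Theorem 3)

Fix $0<\lambda<\Delta-t$, and put $p=u_R(\lambda,N)$ and $q=u_L(\Delta-t-\lambda,N')$. The events

$$E=\{A-A^*<\lambda\},\qquad F=\{B^*-B<\Delta-t-\lambda\}$$

have probabilities at least $1-p$ and $1-q$. On $E\cap F$, the null hypothesis gives

$$T=(A-A^*)+(A^*-B^*)+(B^*-B)<\Delta.$$

Hence $\mathbb P(T\ge\Delta)\le1-\mathbb P(E\cap F)$. This is at most $p+q$ in general, and at most $1-(1-p)(1-q)$ when the samples are independent. Take the infimum over $\lambda$. □
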